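# Post-Estimation Adjustments on a Price Ladder: A Sharp Tick-Size Threshold for Uniform Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-estimation adjustment of order $1/n$ can raise the expected revenue of predict-then-optimize (PTO) pricing at every value of the unknown parameter. Posted prices, however, lie on a ladder whose steps can be far larger than the adjustment. We ask how fine the ladder must be for a uniform improvement to survive. For a normal estimator with variance $\sigma^2/n$, the critical step, measured on the parameter scale, is $2\pi\sigma/\sqrt{n\log n}$. Below it, the plug-in adjustment of Albert, Biggs, Chen and Wang keeps its entire gain of order $n^{-2}$. Above it, the gain that any policy can guarantee is smaller than every power of $n$, although the average gain of the plug-in rule is unchanged. We determine the logarithmic asymptotics of the best guaranteed gain for every vanishing tick size through one formula involving a Jacobi theta function. We also find the exact exponential rate for a fixed fine ladder.

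## 1 Introduction

A firm that prices from data usually fits a demand model and then optimizes against the fit. Albert et al. [1] show that this predict-then-optimize (PTO) procedure can be improved by slightly altering the estimate between the two steps. Their guarantee is *uniform*: the firm gains whatever the true parameter is, so it needs no prior. Their analysis lets the firm post any real number, whereas retailers typically choose from a discrete list of prices [5].

Consider their running example, with demand $d(p)=a-\theta p$, optimal price $p(\theta)=a/(2\theta)$, and an estimate $\hat\theta$ of variance $\sigma^2/n$. The plug-in adjustment replaces $\hat\theta$ by $\hat\theta+4\sigma^2/(n\hat\theta)$. Now require prices to be multiples of a tick $\delta$. If the tick is much larger than $1/n$, the adjustment usually leaves the posted price unchanged and occasionally moves it by a full tick. We show that on a fine ladder its gain over PTO is, to leading order,

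$$\frac{4a^2\sigma^4}{n^2\theta^5}\left[1+\frac{2\pi p}{\delta}\exp\Big(-\frac{2\pi^2\,\mathrm{se}^2}{\delta^2}\Big)\sin\frac{2\pi p}{\delta}\right], \tag{1}$$

where $p=p(\theta)$ and $\mathrm{se}=p\sigma/(\theta\sqrt n)$ is the asymptotic standard error of the PTO price. The first term is the gain found in [1]. The second is a ripple caused by the ladder. Once its amplitude exceeds one, the rule loses revenue at some parameter values. The harder question is whether a rule designed for the ladder can avoid this loss and retain a useful gain.

We answer this question for general smooth surrogate rewards. Our contributions are: 1) We derive the pointwise and average gains of the rounded plug-in rule. 2) We find the logarithmic asymptotics of the best uniform gain over *all* policies, including randomized ones, and give adjustments that attain them. 3) We deduce a sharp threshold for the tick size, at which the plug-in rule and all its competitors fail together. 4) We compute the exponential rate of the best uniform gain on a fixed ladder.

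### 1.1 Related Work

The closest work is [1], whose model and plug-in rule we use. It belongs to the literature on decision-focused learning [4]. Second-order gains for smooth problems with continuous decisions are also studied in [7, 13], and the corresponding statistical theory is second-order admissibility and minimaxity [6, 14]. He et al. [9] adjust estimates for a rollout decision and a downstream decision, and measure performance by prior expected regret. For finitely many ordered actions, Karlin and Rubin [12] show that threshold rules form an essentially complete class, and Karlin [11] studies their admissibility. Our Lemma 1 is a quantitative form of the monotone likelihood ratio argument behind this theory. Basu et al. [2] prove that the plug-in decision is admissible for a linear objective over any compact set when the normal mean is unrestricted. These admissibility results do not quantify the gain available on a parameter interval or its dependence on the spacing of the actions. Hammersley [8] rounds a normal mean when the parameter itself is discrete, whereas ours is continuous. The Poisson summation that produces the ripple is familiar from quantization [17], Gaussian quasi-interpolation [15] and lattice smoothing [16]. Our main step is to show that no policy can cancel this ripple cheaply. It uses a nearly least favorable weight, in the tradition of Blyth [3], and a damped version of the derivative-sampling kernel of [10].

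## 2 A Framework for Adjustment on a Ladder

As in [1], the surrogate reward $R_\theta(x)$ is the reward earned under parameter $\theta$ by the decision $p(x)$ that is optimal for parameter $x$. The true parameter lies in $I=[\alpha,\beta]$, with $\alpha<\beta$. This interval lies in the interior of a compact interval $J\subset(0,\infty)$.

### 2.1 Setup and Assumptions

**Assumption 1** *The estimator satisfies $\hat\theta\sim N(\theta,s^2)$, where $s=\sigma/\sqrt n$ and $\sigma$ is known.*

This is exact for least squares with normal errors and a fixed, suitably normalized design.

**Assumption 2** *On a neighborhood of $J\times J$, we have $\partial_xR_\theta(x)=(\theta-x)\,w(\theta,x)$ for a positive $C^\infty$ function $w$.*

Linear demand has $w=a^2/(2x^3)$, and log-linear demand $e^{a-\theta p}$ has $w=e^{a-\theta/x}/x^3$. The power-law model of [1] qualifies wherever demand is positive.

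**Assumption 3** *The permitted decisions are $p(x_j)$, where the points $x_j\in J$ solve $\nu(x_j)=j\delta$ for integers $j$. The function $\nu$ is $C^\infty$ near $J$, and $\nu'$ is positive and monotone. The tick $\delta$ may depend on $n$.*

In the three pricing models, $\nu=-p$ gives equal price steps and $\nu=-\log p$ gives equal percentage steps. The step on the parameter scale, and the same step measured in standard errors, are
$$\Delta(\theta)=\delta/\nu'(\theta),\qquad r(\theta)=\Delta(\theta)/s.$$

PTO projects $\hat\theta$ onto $J$ and takes the best permitted decision for that value. For small $\delta$ it switches from $x_j$ to $x_{j+1}$ at a *threshold* $t_j$, the unique parameter at which the two are equally good. For linear demand this is rounding to the nearest permitted price.

A *policy* is any measurable, possibly randomized, map from $\hat\theta$ to a permitted point $\hat x$. In the regression model, sufficiency means that this also covers rules based on the full dataset. The gain of a policy and the best uniform gain are
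$$\mathcal G_n(\theta)=\mathbb E_\theta\big[R_\theta(\hat x)-R_\theta(\hat x_{\rm PTO})\big],\qquad G_n=\sup_{\text{policies}}\ \min_{\theta\in I}\mathcal G_n(\theta).$$
Both decisions use the same ladder.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Our results involve the theta function and its largest logarithmic slope,
$$\vartheta_r(u)=r\sum_{j\in\mathbb Z}\phi(u-jr),\qquad K(r)=\max_u\frac{|\vartheta_r'(u)|}{\vartheta_r(u)}.$$
Appendix A shows that
$$K(r)\sim\frac{4\pi}{r}e^{-2\pi^2/r^2}\quad(r\to0),\qquad K(r)\sim\frac r2\quad(r\to\infty). \tag{2}$$
Finally, set
$$\kappa(\theta)=K(r(\theta))/s,\qquad \Lambda_n=\int_I\kappa(\theta)\,d\theta.$$

### 2.2 The Plug-in Adjustment after Rounding

The curvature condition of [1] is $R^{(3)}_\theta(\theta)/R^{(2)}_\theta(\theta)=C/\theta$ for a constant $C$. We use it only in statements about their plug-in rule. That rule replaces the projected estimate $\hat\theta$ by $\hat\theta+ks^2/\hat\theta$, with $k=(2-C)/2$. With continuous decisions, $n^2$ times its gain tends to
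$$\Gamma(\theta)=-\frac{R^{(2)}_\theta(\theta)(2-C)^2\sigma^4}{8\theta^2}.$$
On the ladder, we apply the PTO thresholds to the adjusted estimate.

**Proposition 1 (Rounded Plug-in Adjustment)** *Let Assumptions 1–3 and the curvature condition hold, with $C\ne2$.*

*(i) If $\delta\sqrt n\to0$, then uniformly on $I$,*
$$n^2\mathcal G_n(\theta)=\Gamma(\theta)\left[1-\frac{4\theta\kappa(\theta)}{2-C}\sin\frac{2\pi\nu(\theta)}{\delta}\right]+o\big(1+\kappa(\theta)\big). \tag{3}$$

*(ii) If $\delta\to0$ at any rate, then $n^2\int f\mathcal G_n\to\int f\,\Gamma$ for every $C^2$ function $f$ supported in $I$.*

The proof is in Appendix B. For $C=-6$ and $\nu=-p$, equation (3) gives (1). Part (ii) shows that rounding preserves the average gain, so what is at risk is the guarantee at each parameter value.

### 2.3 The Best Uniform Improvement

The following is our main result.

**Proposition 2 (Best Uniform Gain)** *Let Assumptions 1–3 hold and let $\delta\to0$ at any rate. Then $G_n>0$ for all large $n$, and*
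$$\log\frac1{G_n}\ \sim\ 2\log n+\frac12\Lambda_n. \tag{4}$$

The proof is in Appendices C and D. To interpret (4), note that moving one threshold helps for parameters on one side of it and hurts on the other. Moving neighboring thresholds by equal amounts cancels most of these effects but leaves a ripple of relative size $K(r)$. To overcome the ripple, the shifts must grow by a factor $e^{K(r)}$ per standard error as one moves away from a central point. The effect of each shift is bounded, so the central shifts can only be of order $e^{-\Lambda_n/2}$.

**Exponential Adjustment.** When $\delta\sqrt n$ is bounded, the rate (4) is attained as follows. Take a sufficiently large constant $M$ and let $\Psi(\theta)=\int_{\theta_0}^\theta(\kappa+M)$. Choose $\theta_0\in I$ so that $-\Psi(\alpha)=\Psi(\beta)=:\Psi_*$. Move each threshold according to
$$t\ \longmapsto\ t+s\,\operatorname{clip}_{[-1,1]}\!\big(se^{-\Psi_*}\sinh\Psi(t)\big). \tag{5}$$
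This map is increasing, so the policy is a post-estimation adjustment: it applies the inverse map to $\hat\theta$ and then runs PTO.

**Corollary 1 (Critical Tick Size)** *Let Assumptions 1–3 hold with $\delta\to0$, and write*
$$\max_I\Delta=\lambda_n\,\frac{2\pi\sigma}{\sqrt{n\log n}}.$$

*(i) If $\limsup\lambda_n<1$, then $G_n=n^{-2+o(1)}$. Under the curvature condition, the plug-in rule satisfies $n^2\mathcal G_n\to\Gamma$ uniformly on $I$.*

*(ii) If $\lambda_n\to\lambda\in(1,\infty)$, then $G_n=\exp\big(-n^{(1-\lambda^{-2})/2+o(1)}\big)$.*

*(iii) If $\delta\sqrt n\to\infty$, then $\log(1/G_n)\sim\frac{n}{4\sigma^2}\int_I\Delta$.*

*Proof.* In case (i), equation (2) gives $\max_I\kappa\to0$, and we apply (3) and (4). In case (ii), it gives $\max_I\kappa=n^{(1-\lambda^{-2})/2+o(1)}$. Moreover, $\kappa$ is within a constant factor of its maximum on a subinterval of length $1/\log n$, so $\Lambda_n$ has the same exponent. Case (iii) follows from (4) and $K(r)\sim r/2$. ∎

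The tick can therefore exceed the adjustment by a factor of order $\sqrt{n/\log n}$ without reducing the asymptotic gain. Any fixed percentage increase beyond the critical tick rules out a polynomial uniform gain for every policy.

### 2.4 A Fixed Ladder

Let $t_-$ be the last threshold at or below $\alpha$, and $t_+$ the first at or above $\beta$. Writing $|\cdot|$ for length and treating reversed intervals as empty, define
$$S_-(\theta)=\sum_j\big|[t_j,t_{j+1}]\cap[t_-,\theta]\big|^2,\qquad S_+(\theta)=\sum_j\big|[t_j,t_{j+1}]\cap[\theta,t_+]\big|^2.$$

**Proposition 3 (Coarse and Fixed Ladders)** *Let Assumptions 1–3 hold with $\delta\sqrt n\to\infty$. Suppose either that $\delta\to0$, or that $\delta$ is a sufficiently small constant for which $\alpha$ and $\beta$ are not thresholds. Then $G_n>0$ for all large $n$, and*
$$\log\frac1{G_n}\ \sim\ \frac n{2\sigma^2}\,\max_{\theta\in I}\ \min\{S_-(\theta),S_+(\theta)\}. \tag{6}$$

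The proof is in Appendix D. The exponent sums the squared gaps along a whole stretch of the ladder, because the harm from moving each threshold must be offset by moving the next one much further.

## 3 Numerical Illustration

We evaluate the leading terms of (3). The figures are asymptotic approximations and do not come from simulation.

**Setup.** Take equal price steps and $p(\theta)\propto1/\theta$, so that $r=\delta/\mathrm{se}$. By (2), the ripple in (3) is smaller than the constant term approximately when
$$\frac{\delta}{\mathrm{se}}<\pi\sqrt{2\Big/\log\frac{16\pi p}{|2-C|\,\delta}}.$$

**Results.** The resulting limits on $\delta/\mathrm{se}$ are:

| Tick as a share of price | 0.1% | 1% | 5% |
|---|---|---|---|
| Linear demand ($C=-6$) | 1.50 | 1.75 | 2.02 |
| Log-linear demand ($C=-4$) | 1.48 | 1.71 | 1.96 |

1. **The limit varies little.** Over a fifty-fold range of tick sizes, it stays near 1.5 to 2 standard errors.
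2. **Very small adjustments survive rounding.** For $a=60$ and $\theta=3$, as in [1], the optimal price is 10. A tick of 0.10 reaches the limit at $\mathrm{se}\approx0.057$. There the adjustment to the price is only 1.3% of a tick.
3. **More data eventually removes the guarantee.** On a fixed ladder the standard error falls below the limit, and the best uniform gain ultimately decays exponentially, as in (6).

Our results concern one parameter and a normal estimator. We do not claim that the critical constant is the same for other error distributions.

## References

[1] M. Albert, M. Biggs, N. Chen, and G. Wang. Post-estimation adjustments in data-driven decision-making with applications in pricing. NeurIPS ML×OR Workshop, 2025. Full version: arXiv:2507.20501.

[2] A. Basu, T. Nguyen, and A. Sun. Admissibility of solution estimators for stochastic optimization. arXiv:1901.06976, 2019.

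[3] C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 1951.

[4] A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68(1), 2022.

[5] K. J. Ferreira, B. H. A. Lee, and D. Simchi-Levi. Analytics for an online retailer: Demand forecasting and price optimization. *Manufacturing & Service Operations Management*, 18(1), 2016.

[6] J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics*, 9, 1981.

[7] J. Gotoh, M. J. Kim, and A. E. B. Lim. A data-driven approach to beating SAA out of sample. *Operations Research*, 2025.

[8] J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society, Series B*, 12, 1950.

[9] G. He, D. Yang, and W. Zhang. Post-experiment decisions: The dual adjustments for rollout and downstream optimizations. arXiv:2603.10511, 2026.

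[10] D. L. Jagerman and L. J. Fogel. Some general aspects of the sampling theorem. *IRE Transactions on Information Theory*, 2, 1956.

[11] S. Karlin. Pólya type distributions, III: Admissibility for multi-action problems. *Annals of Mathematical Statistics*, 28, 1957.

[12] S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27, 1956.

[13] H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

[14] B. Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25, 1980.

[15] V. Maz'ya and G. Schmidt. On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 16, 1996.

[16] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

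[17] B. Widrow and I. Kollár. *Quantization Noise*. Cambridge University Press, 2008.

## A Preliminaries

Throughout, $n$ is large. The positive constants $c,c'$ may change from line to line. They and all implicit constants are independent of $n$, $\theta$, the threshold index and the policy. Put
$$h=\delta/s,\qquad \psi(z)=z\phi(z),\qquad z_j=(\theta-t_j)/s,\qquad r_j=r(t_j).$$
Then $r\asymp h$ on $J$.

**The theta function.** With $q=e^{-2\pi^2/r^2}$, Poisson summation gives
$$\vartheta_r(u)=1+2\sum_{l\ge1}q^{l^2}\cos(2\pi lu/r).$$
This proves the first part of (2). On any range $0<r\le r_*$, it follows by continuity and positivity that $\vartheta_r\asymp1$ and $K\asymp q/r$. The function $(\vartheta_r'/\vartheta_r)(ry)$ extends smoothly to $r=0$, so $K$ is Lipschitz on this range.

As $r\to\infty$, the terms $j=0,1$ dominate $\vartheta_r$ on $[0,r/2]$, and uniformly there
$$-\frac{\vartheta_r'(u)}{\vartheta_r(u)}=u-\frac r{1+e^{r(r/2-u)}}+o(1).$$
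Since $\vartheta_r$ is even and $r$-periodic, the second part of (2) follows. Completing the square gives, for all real $\gamma$,
$$r\sum_{j\in\mathbb Z}\psi(u-jr)e^{\gamma(u-jr)}=e^{\gamma^2/2}\,(\gamma\vartheta_r-\vartheta_r')(u-\gamma). \tag{7}$$

**The thresholds.** Define
$$D(\theta,y,\delta)=\int_{-1/2}^{1/2}\frac{(\theta-x)w(\theta,x)}{\nu'(x)}\bigg|_{x=\nu^{-1}(y+v\delta)}dv.$$
Then $R_\theta(x_{j+1})-R_\theta(x_j)=\delta D(\theta,(j+\frac12)\delta,\delta)$. The function $D$ is smooth and even in $\delta$. At $\delta=0$ it vanishes exactly on $y=\nu(\theta)$, with nonzero derivatives in $y$ and $\theta$ there.

By the implicit function theorem, for small $\delta$ its zero set is a graph $y=\nu_\delta(\theta)$. Factoring out this simple zero gives
$$R_\theta(x_{j+1})-R_\theta(x_j)=\Delta(t_j)(\theta-t_j)\,w_\delta(\theta,t_j).$$
Here $\nu_\delta=\nu+O(\delta^2)$ and $w_\delta=w+O(\delta^2)$ in $C^3$. The thresholds solve $N(t_j)=j$, where $N=\nu_\delta/\delta-\frac12$.

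**The gain.** Let $P_j(\theta)=\mathbb P_\theta(\hat x>x_j)-\Phi(z_j)$. Telescoping the reward gives the normalized gain
$$g(\theta):=\frac{\mathcal G_n(\theta)}{s^2w(\theta,\theta)}=\sum_jm_jz_jP_j,\qquad m_j=r_j\frac{w_\delta(\theta,t_j)}{w(\theta,\theta)}\asymp h. \tag{8}$$
A policy with increasing thresholds $t_j-s\xi_j$ has $P_j=\Phi(z_j+\xi_j)-\Phi(z_j)$. Thus $A_j(\theta):=m_j\psi(z_j)$ is the marginal effect of shifting threshold $j$.

**Lemma 1** *For every policy there are numbers $|\xi_j|\le2$ such that, on $J$,*
$$g\le\ell-c\,h\sum_j\xi_j^2\,\mathbf 1\{1\le|z_j|\le2\},\qquad\text{where }\ \ell=\sum_j\xi_jA_j.$$

*Proof.* Let $f_j(x)=\mathbb P(\hat x>x_j\mid\hat\theta=t_j+sx)-\mathbf 1\{x>0\}$. Then $|f_j|\le1$ and $xf_j(x)\le0$. We have $P_j=\phi(z_j)F_j(z_j)$, where
$$F_j(z)=\int f_j(x)e^{xz-x^2/2}dx,\qquad -F_j'(z)=\int|xf_j(x)|\,e^{xz-x^2/2}dx\ge0.$$
Set $\xi_j=F_j(0)$. Then $|\xi_j|\le\sqrt{\pi/2}$ and $zF_j(z)\le z\xi_j$ for all $z$.

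The set $\{x:|x|e^{-2|x|}<\lambda\}$ has $e^{-x^2/2}dx$-measure at most $c_0\lambda$, for an absolute constant $c_0$. Indeed, its points satisfy $|x|<e^2\lambda$ if $|x|\le1$, and $1<\lambda e^{2|x|}$ otherwise. Taking $\lambda=|\xi_j|/(2c_0)$ shows that $-F_j'\ge\xi_j^2/(4c_0)$ on $[-2,2]$. Hence $zF_j(z)\le z\xi_j-c\xi_j^2$ for $1\le|z|\le2$. Substitute these bounds into (8). ∎

**Local approximation.** Suppose $h$ is bounded. For $\theta,t\in J$, put $d=|\theta-t|/s$ and $u=r(t)(N(\theta)-j)$. Since $N'(x)=(1+O(s^2))/(s\,r(x))$, both $u/z_j$ and $m_j/r(t)$ are bounded above and below by positive constants. Both equal $1+O(s(1+d+|z_j|))$. The mean value theorem gives
$$A_j(\theta)=r(t)\psi(u)+O\big(hs(1+d)e^{-cz_j^2}\big). \tag{9}$$
We also have $h\sum_je^{-cz_j^2}\lesssim1$, so $\ell$ is bounded. For $\theta\in I$, extending Gaussian sums in $u$ from the threshold indices to all of $\mathbb Z$ costs $O(e^{-cn})$.

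## B Proof of Proposition 1

Let $b(x)=k/x$. In a fixed small neighborhood of $I$, the rule has thresholds $t_j-s\xi_j$ with $\xi_j=sb(t_j)+O(s^3)$. The remaining thresholds contribute $O(e^{-cn})$. Taylor's formula gives
$$z_jP_j=sb(t_j)\psi(z_j)-\tfrac12s^2b(t_j)^2z_j\psi(z_j)+O(s^3e^{-cz_j^2}). \tag{10}$$
On the diagonal, $R^{(2)}=-w$ and $R^{(3)}=-2\partial_xw$, so $\partial_xw/w=C/(2\theta)$. Define
$$Q=-\Big(b'+\frac{C}{2\theta}b+\frac12b^2\Big)=\frac{k^2}{2\theta^2}.$$
Then $\Gamma=\sigma^4w(\theta,\theta)Q$.

(i) Put $r=r(\theta)$, $u_j=r(N(\theta)-j)$ and $\zeta=\Delta'(\theta)/\Delta(\theta)$. Up to $O(s^2)$ times a polynomial in $|u_j|$,
$$z_j=u_j-\tfrac12\zeta su_j^2,\qquad \frac{m_j}r=1-su_j\Big(\zeta+\frac C{2\theta}\Big),\qquad b(t_j)=b-su_jb'.$$
Consequently
$$m_jz_jP_j=r\Big[sb\,\psi(u)+s^2Q\,u\psi(u)-\tfrac12s^2\zeta b\,(u^2\psi(u))'\Big]_{u=u_j}+O(rs^3e^{-cu_j^2}).$$
Sum over $j$. Since $r\to0$, the Riemann sums of $u\psi$ and $(u^2\psi)'$ tend uniformly to $1$ and $0$. Also
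$$r\sum_j\psi(u_j)=-\vartheta_r'(rN)=K(r)\big(\sin2\pi N+o(1)\big).$$
Therefore $g=s^2[Q+b\kappa\sin2\pi N+o(1+\kappa)]$. Now use $b/Q=4\theta/(2-C)$ and $\sin2\pi N=-\sin(2\pi\nu/\delta)+O(\delta)$ to obtain (3).

(ii) Integrate each term of the gain with $\theta=t_j+sz$, and use (10):
$$\int f\mathcal G_n=s^4\sum_j\Delta(t_j)\Big[b\,\partial_\theta(fw)-\tfrac12b^2fw\Big]_{\theta=x=t_j}+o(s^4).$$
The Riemann sum converges as $\delta\to0$. On the diagonal,
$$\partial_\theta(fw)=\frac{d}{d\theta}\big[f(\theta)w(\theta,\theta)\big]-\frac C{2\theta}fw.$$
Integration by parts identifies the limit of the sum as $\int fwQ$. ∎

## C Proof of Proposition 2 for Bounded $h$

Every subsequence has a further subsequence on which $h$ is bounded or tends to infinity. It therefore suffices to treat these two cases, and the second is in Appendix D. Here we assume $r\le r_*$ on $J$. We write $K$ for $K(r(\theta))$ and $K_j$ for $K(r_j)$.

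### C.1 Attainability

Use policy (5). Its shifts $\xi_j$ are the numbers $y_j=-se^{-\Psi_*}\sinh\Psi(t_j)$ clipped to $[-1,1]$. Once $Ms\le1$, the constants below do not depend on $M$.

Fix $\theta\in I$, and put $\gamma=K+Ms$ and $u_j=r(\theta)(N(\theta)-j)$. Since $K$ is bounded and Lipschitz, $\Psi(\theta)-\Psi(t_j)$ is both $O(|z_j|)$ and $\gamma z_j+O(sz_j^2)$. By (9),
$$\sum_jA_je^{\mp\Psi(t_j)}=e^{\mp\Psi(\theta)}\Big[r\sum_{j\in\mathbb Z}\psi(u_j)e^{\pm\gamma u_j}+O(s)\Big].$$
By (7) and $|\vartheta_r'|\le K\vartheta_r$, the first term in brackets is at least $cMs$ for $+\gamma$ and at most $-cMs$ for $-\gamma$. Hence
$$\sum_jy_jA_j\ge(cM-c')\,s^2e^{-\Psi_*}\cosh\Psi(\theta).$$

Whether or not $y_j$ is clipped, $|P_j-y_j\phi(z_j)|\lesssim y_j^2e^{-z_j^2/4}$. Moreover,
$$|y_j|\le se^{-\Psi_*}\cosh\Psi(\theta)\,e^{c'|z_j|},\qquad e^{-\Psi_*}\cosh\Psi(\theta)\le1.$$
So $g$ differs from $\sum_jy_jA_j$ by $O(s^2e^{-\Psi_*}\cosh\Psi(\theta))$. For a large fixed $M$, we obtain $g\ge s^2e^{-\Psi_*}$ on $I$. Since $2\Psi_*=\Lambda_n+M|I|$,
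$$\log(1/G_n)\le2\log n+\tfrac12\Lambda_n+O(1). \tag{11}$$

### C.2 Impossibility

We first show that $\ell$ cannot be small unless the shifts are small. We then construct a positive weight under which every shift has almost no average effect. Together these facts force a nonnegative $\ell$ to be small. The first fact rests on an inversion formula.

**Lemma 2** *For $0<r\le r_*$ there is a function $\chi_r$ such that*
$$r\int\chi_r(u)\psi(u-ir)\,du=\mathbf 1\{i=0\}\quad(i\in\mathbb Z),\qquad K(r)|\chi_r(u)|\lesssim re^{-r^2u^2/2}.$$

*Proof.* Take
$$\chi_r(u)=\frac{r\sqrt{1+r^2}}{2\pi^2}\,e^{-r^2u^2/2}\int_0^{2\pi/r}e^{(1+r^2)\omega^2/2}\sin\big((1+r^2)\omega u\big)\,d\omega.$$
A Gaussian integral gives
$$(\chi_r*\phi)(x)=\frac r{2\pi^2}\exp\Big(-\frac{r^2x^2}{2(1+r^2)}\Big)\frac{1-\cos(2\pi x/r)}x.$$
The derivative of this function is $\int\chi_r(u)\psi(u-x)\,du$. It equals $1/r$ at zero and vanishes at the other multiples of $r$. For the bound, use $r^2\omega^2/2\le2\pi^2$ and
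$$\int_0^{2\pi/r}e^{\omega^2/2}d\omega\le\int_0^{2\pi/r}e^{\pi\omega/r}d\omega\le\frac r{\pi q}\asymp\frac1{K(r)}.\qquad∎$$

Fix $\epsilon\in(0,1/10)$, on which constants may now depend. Consider any policy with $g\ge g_0>0$ on $I$, and take $\xi_j$ and $\ell$ from Lemma 1. Define
$$I'=\big\{\theta\in I:\ e^{-2\pi^2/r(\theta)^2}\ge s(\log n)^{1/4}\big\},\qquad\Lambda'=\int_{I'}\kappa.$$
The set $I'$ is an interval, possibly empty, because $r$ is monotone. Since $K\asymp q\sqrt{\log(1/q)}$, we have $\kappa\lesssim(\log n)^{3/4}$ on $I\setminus I'$. Thus
$$\Lambda'=\Lambda_n-O\big((\log n)^{3/4}\big).$$

Steps 1–4 treat the case $\Lambda'\ge(\log n)^{3/4}$. Then $I'$ is nonempty, so $h\gtrsim(\log n)^{-1/2}$ and $\log q$ is $O(\log n)$-Lipschitz on $J$. It follows that
$$s/h=o(K)\ \text{ uniformly on }I',\qquad K(r(\theta))\lesssim K_je^{|z_j|},\qquad\max_I\kappa\lesssim\Lambda'\log n. \tag{12}$$

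**Step 1: a slowly varying weight.** Let
$$v(\theta)=\frac1{\Lambda'}\int_{I'\cap(-\infty,\theta]}\kappa,$$
so that $0\le v\le1$ and $0\le v'\lesssim\log n$. Fix a Lipschitz function $\tau_0$ on $[0,1]$ with $\tau_0(1-v)=-\tau_0(v)$. On $[0,\frac12]$, require that it take values in $[0,1-\epsilon]$, vanish on $[0,\epsilon]$, and equal $1-\epsilon$ on $[2\epsilon,\frac12-\epsilon]$. Define
$$T(v)=\int_0^v\tau_0,\qquad U(v)=2\Big(1-\frac{\min(v,1-v)}\epsilon\Big)_+,$$
$$\tau(\theta)=\tau_0(v(\theta)),\qquad W(\theta)=\exp\big(\Lambda'T(v(\theta))-U(v(\theta))\log n\big).$$

Off $I'$ we have $W=n^{-2}$. Wherever $U\ne0$, we have $T=0$ and hence $W\le1$. Also $s(\log W)'=\tau K+O(s\log^2n)=O(h)$. Writing $W_j=W(t_j)$, we get
$$e^{-c'h|z_j|}\le W(\theta)/W_j\le e^{c'h|z_j|}. \tag{13}$$
The set $\{|v-\frac12|\le\epsilon\}$ has length at least $c/\log n$, and $T\ge\frac12-4\epsilon$ on it. So
$$\int_IW\gtrsim e^{(1/2-4\epsilon)\Lambda'}/\log n. \tag{14}$$
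We will compare the three quantities
$$X=\int_JW|\ell|,\qquad Y=\sum_j\Delta(t_j)K_jW_j|\xi_j|,\qquad Z=\delta\sum_jW_j\xi_j^2.$$

**Step 2: $\ell$ controls the shifts.** Fix $t_j\in I'$ and let
$$\ell_j(u)=r_j\sum_i\xi_i\,\psi\big(u-(i-j)r_j\big).$$
This function is uniformly bounded, and Lemma 2 gives $\xi_j=\int\chi_{r_j}\ell_j$. For $u=r_j(N(\theta)-j)$, equation (9) with $t=t_j$ gives
$$|\ell_j(u)-\ell(\theta)|\lesssim s(1+|z_j|)\,\bar\xi(\theta),\qquad\bar\xi(\theta):=h\sum_i|\xi_i|e^{-cz_i^2}.$$
Changing variables and using the bound in Lemma 2, we obtain
$$K_j|\xi_j|\lesssim\frac hs\int_Je^{-ch^2z_j^2}\Big(|\ell|+\frac sh\bar\xi\Big)d\theta+e^{-ch^2/s^2}.$$
The last term covers the values of $u$ that do not come from $J$.

Multiply by $\Delta(t_j)W_j$ and sum over $t_j\in I'$. The points $hz_j$ have spacing of order $h^2$, so (13) gives
$$h^2\sum_jW_je^{-ch^2z_j^2}\lesssim W(\theta).$$
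It also gives $\int_JW\bar\xi\lesssim\delta\sum_iW_i|\xi_i|$. By (12), the terms containing $\bar\xi$ therefore total $o(Y)+O(n^{-2})$.

The tail terms total $O(n^{-2})$, because $W\le e^{c'/s}$ and $h^2/s^2\gtrsim n/\log n$. The thresholds outside $I'$ contribute $O(n^{-2})$ to $Y$. Absorbing the $o(Y)$ term, we find a constant $B$ such that
$$Y\le B(X+n^{-2}). \tag{15}$$

**Step 3: a weight under which PTO is nearly stationary.** For $|\tau|\le1-\epsilon$ and $\gamma=\tau K(r)$, consider the 1-periodic function
$$H(y;r,\tau)=K(r)^{-1}e^{\gamma^2/2}(\gamma\vartheta_r-\vartheta_r')(ry-\gamma).$$
It extends continuously to $r=0$ as $\tau+\sin2\pi y$. It always takes both signs, because $\vartheta_r'/\vartheta_r$ attains both $K(r)$ and $-K(r)$.

With all integrals taken over one period, the function
$$1+\frac{(\int H)_-}{\int H_+^2}\,H_++\frac{(\int H)_+}{\int H_-^2}\,H_-$$
is continuous in $(y,r,\tau)$, is at least one, and integrates to zero against $H$. Approximate it uniformly on its compact domain. This gives a fixed Lipschitz function $\rho(y;r,\tau)\ge1$, periodic in $y$, with $|\int_0^1\rho H\,dy|\le1/(4B)$. Set
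$$\mu(\theta)=W(\theta)\,\rho\big(N(\theta);r(\theta),\tau(\theta)\big).$$
We claim that, for every $j$,
$$\Big|\int_J\mu A_j\Big|\le\frac{\Delta(t_j)K_jW_j}{2B}+c'\delta s\,(\log n)^2\sqrt{W_j}. \tag{16}$$

If $t_j\notin I'$, then (13) bounds the left side by $c'\delta W_j=c'\delta n^{-1}\sqrt{W_j}$, which suffices.

Now let $t_j\in I'$. Write $u=r_j(N(\theta)-j)$, $\tau_j=\tau(t_j)$ and $\gamma_j=\tau_jK_j$. We have $s|\tau'|\lesssim K/\Lambda'$ with $\Lambda'\to\infty$, and $s=o(K_j)$. So (12) gives
$$|\tau(\theta)-\tau_j|+|r(\theta)-r_j|+|K-K_j|=o(K_j)\,e^{2|z_j|},$$
uniformly in $j$ and $\theta$. In particular,
$$\Lambda'\big[T(v(\theta))-T(v(t_j))\big]=\frac1s\int_{t_j}^\theta\tau K=\gamma_ju+o(K_j)\,e^{3|z_j|}.$$

The term $U\log n$ changes between $t_j$ and $\theta$ by $O(s|z_j|\log^2n)$. It changes at all only if $W\le1$ somewhere on that segment. In that case (13) gives $W_j\le\sqrt{W_j}\,e^{c'|z_j|}$. Combining these estimates with (13),
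$$\mu(\theta)=W_je^{\gamma_ju}\rho(u/r_j;r_j,\tau_j)+\Big[o(K_j)W_j+O(s\log^2n)\sqrt{W_j}\Big]e^{c'|z_j|}.$$

Integrate this against $A_j$, using (9) and $d\theta=s\,[1+O(s(1+|z_j|))]\,du$. The errors total $\delta\,[o(K_j)W_j+O(s\log^2n)\sqrt{W_j}]$. By (7), the main term is
$$\Delta(t_j)W_j\int_{\mathbb R}e^{\gamma_ju}\rho(u/r_j;r_j,\tau_j)\psi(u)\,du=\Delta(t_j)W_jK_j\int_0^1\rho H\,dy.$$
This proves (16).

**Step 4: combining the bounds.** Lemma 1 shows that on $I$,
$$\ell\ge g_0+ch\sum_j\xi_j^2\,\mathbf 1\{1\le|z_j|\le2\}.$$
On $J\setminus I$, both $\ell$ and the last term are bounded, and $W=n^{-2}$. Integrating, and using (13) and $W\le\mu\lesssim W$, gives
$$g_0\int_IW\le X,\qquad Z\lesssim X+n^{-2},\qquad X\le\int_J\mu\ell+O(n^{-2}).$$
There are $O(1/\delta)$ thresholds. By (16), the Cauchy–Schwarz inequality and (15),
$$X\le\frac Y{2B}+c's(\log n)^2\sqrt Z+O(n^{-2})\le\frac X2+c's(\log n)^2\sqrt{X+n^{-2}}+O(n^{-2}).$$
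Hence $X\lesssim s^2\log^4n$. Equations (8) and (14) now give
$$G_n\lesssim n^{-2}(\log n)^5\,e^{-(1/2-4\epsilon)\Lambda'}. \tag{17}$$

**Step 5: the case $\Lambda'<(\log n)^{3/4}$.** Here $\Lambda_n=o(\log n)$. Let $v$ map $I$ affinely onto $[0,1]$, extended continuously by constants, and take $\mu=W=n^{-U(v)}$.

For $t_j\in I$, equation (9), the identity $\int\psi=0$ and the bound $|(\log W)'|\lesssim\log n$ give $|\int_J\mu A_j|\lesssim\delta s(\log n)W_j$. For the other thresholds, the integral is $O(\delta W_j)$ with $W_j=n^{-2}$. Since $W\le1$, inequality (16) holds without its first term. Step 4 then applies without using (15). As $\int_IW\gtrsim1$, it gives $G_n\lesssim n^{-2}\log^4n$.

In both cases,
$$\log(1/G_n)\ge(2-o(1))\log n+(\tfrac12-4\epsilon)\Lambda_n.$$
Since $\epsilon$ is arbitrary, this and (11) prove (4) for bounded $h$. ∎

## D Proof of Proposition 3, and of Proposition 2 for $h\to\infty$

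Fix $\epsilon\in(0,1)$. Put $L_\pm=S_\pm/(2s^2)$, $V=\min(L_-,L_+)$ and $E=\max_IV$. Then $E\asymp h/s$, so factors polynomial in $n$ are $e^{o(E)}$.

When $\delta\to0$, moving $t_\pm$ by one threshold changes $E$ by $O(h^2)=o(E)$. For attainability we may therefore assume $t_-\le\alpha-s$ and $t_+\ge\beta+s$. For impossibility we may assume that all thresholds in $(t_-,t_+)$ lie in $[\alpha+s,\beta-s]$. On a fixed ladder, both properties hold for large $n$ without any change.

**Attainability.** Use thresholds $t_j-s\xi_j$ with the nonincreasing shifts
$$\xi_j=s\big(e^{-(1+\epsilon)L_-(t_j)}-e^{-(1+\epsilon)L_+(t_j)}\big).$$
Since $|\xi_j|\le s$ and $|z_j|\lesssim1/s$, the mean value theorem gives $g=\sum_j\tilde m_j\xi_j\psi(z_j)$ with $\tilde m_j\asymp h$. Split $g=g_-+g_+$ according to the two terms of $\xi_j$.

Fix $\theta\in I$. Let $t_j$ be the last threshold at or below $\theta-s$, and put $d=(t_{j+1}-t_j)^2/(2s^2)$, which tends to infinity. Then $1\le z_j\le\sqrt{2d}+1$. Term $j$ of $g_-$ is therefore at least
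$$c\,sh\,e^{-(1+\epsilon)L_-(t_j)-(1+\epsilon/2)d}.$$
The negative terms of $g_-$ have indices greater than $j$, and their total size is $O(sh\,e^{-(1+\epsilon)(L_-(t_j)+d)})$. They are negligible in comparison.

Also $z_j^2/2\le(1+\epsilon)(L_-(\theta)-L_-(t_j))$. Hence $g_-\gtrsim sh\,e^{-(1+\epsilon)L_-(\theta)}$. The symmetric bound holds for $g_+$, so $g\gtrsim sh\,e^{-(1+\epsilon)E}$ on $I$.

**Impossibility.** Take any policy with $g\ge0$ on $I$, and take $\xi_j$ and $\ell$ from Lemma 1. Then $\ell\ge0$ on $I$. Let
$$\Xi=\max_j|\xi_j|\,e^{(1-\epsilon)V(t_j)}.$$
A sum of squared lengths is at most the square of the total length, so $V(\theta)\le V(t_i)+z_i^2/2$. Therefore, for every $i$ and $\theta$,
$$|\xi_i\psi(z_i)|\le\Xi\,e^{-(1-\epsilon)V(\theta)}\,|z_i|e^{-\epsilon z_i^2/2}. \tag{18}$$

Suppose that $\Xi>0$ is attained at some $t_j\in(t_-,t_+)$. Take $\theta=t_j-s\operatorname{sign}\xi_j$, which lies in $I$. Term $j$ of $\ell(\theta)$ is at most $-ch|\xi_j|$. We have $V(\theta)=V(t_j)+O(h)$, and $|z_i|\gtrsim h|i-j|$ for $i\ne j$. By (18), all the other terms total $o(h|\xi_j|)$. This makes $\ell(\theta)$ negative, a contradiction.

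Thus $\Xi$ is zero or is attained where $V=0$, and so $\Xi\le2$. Summing (18) at a maximizer of $V$ gives $\min_Ig\lesssim he^{-(1-\epsilon)E}$. Since $\epsilon$ is arbitrary, the two bounds prove (6).

Finally, if $\delta\to0$, then $S_-+S_+=(1+o(1))\int_I\Delta$ uniformly on $I$. The functions $S_-$ and $S_+$ are continuous and cross in $I$. By (2),
$$E\sim\frac1{4s^2}\int_I\Delta\sim\frac12\Lambda_n.$$
Since $\log n=o(E)$, this proves (4) when $h\to\infty$ and completes the proof of Proposition 2. ∎
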